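\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\1}[1]{\mathbf{1}\left[ #1 \right]}
\newcommand{\E}[1]{\mathbb{E}\left[ #1 \right]}
\newcommand{\cond}[2]{\mathbb{E}\left[\left. #1 \,\right\vert #2 \right]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\condition}[2]{\begin{center}\fbox{\parbox{0.11\textwidth}{(\textbf{#1})}\parbox{0.8\textwidth}{#2}}\end{center}}

\title{A Short Proof of, and a Sharp Condition for, Strong Convergence of Stochastic Gradient Descent on Bottou-Curtis-Nocedal Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

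\begin{abstract}
A theorem of Patel states that Stochastic Gradient Descent (SGD) with matrix-valued learning rates drives the gradient of every Bottou-Curtis-Nocedal function to zero with probability one. Unfortunately, the theorem cannot be proved exactly as stated: we show that it is false, even without noise and with diagonal learning rates in two dimensions. In this work, we give a one-page proof of the theorem for every learning rate sequence for which it is true. These are precisely the sequences that satisfy a persistent excitation condition, and they include all scalar Robbins-Monro step sizes. After the standard descent estimate, the proof bounds the gradient at each iterate directly by the tails of two convergent series. This bound replaces the analysis of excursions in the simplest proof previously known to us, which covers scalar step sizes.
\end{abstract}

\section{Introduction}

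Many estimation and learning tasks take the form
\begin{equation}
\min_{\theta \in \mathbb{R}^p} F(\theta), \qquad F(\theta) = \E{f(\theta,X)},
\end{equation}
where $F$ may be nonconvex and only gradients of $f(\cdot,X)$ at sampled values of $X$ are available. When Stochastic Gradient Descent (SGD) \cite{robbins1951} is run on such a task, the basic guarantee that one wants is strong convergence: with probability one, the gradient of $F$ at the iterates tends to zero.

Patel \cite[Theorem 2 and Corollary 1]{patel2022}\footnote{Our statements about \cite{patel2022} and \cite{patelzhang2021}, and our numbering of their results, refer to the arXiv texts.} asserts this guarantee for all Bottou-Curtis-Nocedal (BCN) functions and all matrix-valued learning rates with four properties, P1 to P4, and builds two stopping criteria on it. The argument involves a coupling, a strong Markov property, an induction over return times and a conditional Borel-Cantelli lemma, so it is natural to look for a simpler one. Unfortunately, the argument has a gap, and \emph{the assertion is false in its stated generality}. Thus, the most that a proof can do is to cover every learning rate sequence for which the assertion holds. We supply such a proof. Specifically,
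\begin{enumerate}
\item we prove strong convergence on all BCN functions, in two short steps, when P4 is replaced by a persistent excitation condition, PE, that is automatic for scalar step sizes and for bounded condition numbers (Theorem \ref{theorem-convergence}); and
\item we prove that, for \emph{every} learning rate sequence that satisfies P1 to P3 but not PE, strong convergence fails on some BCN function (Theorem \ref{theorem-necessity}). Some of these sequences satisfy P4 (Corollary \ref{corollary-counterexample}).
\end{enumerate}
The first of the two steps also recovers \cite[Theorem 1]{patel2022} in full, without using P4.

We fix notation in \S\ref{section-notation}, compare our argument with earlier ones in \S\ref{section-challenges}, and recall the BCN conditions in \S\ref{section-bcn}. The convergence proof is in \S\ref{section-convergence}. The counterexamples, on which that proof does not depend, are in \S\ref{section-necessity}. We close with open questions in \S\ref{section-conclusion}.

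\section{Nomenclature} \label{section-notation}

\begin{tabular}{@{}ll}
$\dot F$, $\dot f$ & Gradients of $F$ and $f$ in $\theta$. \\
$\norm{\cdot}$, $v'$ & Euclidean or operator norm; transpose of $v$. \\
$\lambda_{\min}$, $\lambda_{\max}$, $\kappa$ & Extreme eigenvalues and condition number. \\
$X_k$ & Independent copies of $X$, independent of $\beta_0$. \\
$\beta_k$, $M_k$, $g_k$ & Iterate, learning rate, and $g_k = \dot F(\beta_k)$. \\
$\mathcal{F}_k$ & The $\sigma$-algebra generated by $\beta_0, X_1,\ldots,X_k$.
\end{tabular}

\section{Challenges of Proving Strong Convergence} \label{section-challenges}

A routine descent estimate shows that $\sum_k g_k' M_k g_k$ is finite, so that $\norm{g_k}$ is small along a subsequence. The challenge is to exclude occasional large values in between.

\subsection{Scalar Learning Rates}

For scalar step sizes the result is known, and we distinguish three approaches.
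\begin{enumerate}
\item Bertsekas and Tsitsiklis \cite{bertsekas2000} prove it, in a more general setting, by a long analysis of the intervals on which the gradient is large.
\item Orabona \cite{orabona2020} gives the simplest earlier proof of which we are aware. He shows that the accumulated noise is a convergent martingale and then applies a deterministic lemma on sequences (restated in \cite{liu2022}). The lemma is proved by contradiction: the limit inferior is zero, so a positive limit superior yields two interlaced index sequences marking excursions between thresholds, and these excursions are then estimated. Li and Milzarek \cite{li2022} use the same kind of argument in an abstract framework.
\item Qiu, Ma and Milzarek \cite{qiu2024}, who also allow momentum, use the time windows of classical stochastic approximation. They take windows that are short relative to the Lipschitz constant, and establish a noise estimate, an iterate bound and an approximate descent inequality from one window to the next.
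\end{enumerate}

Our first step (\S\ref{subsection-descent}) is not new. It is the probabilistic half of the second approach, written with the normalization of Robbins and Siegmund \cite{robbins1971} and a noise bound of the type used in \cite{khaled2020}. The simplification is in the second step (\S\ref{subsection-window}), where one use of the Cauchy-Schwarz inequality and the triangle inequality replace the whole deterministic lemma. That step borrows the idea of a window from the third approach. However, it needs no descent across windows, no smallness of windows or step sizes, no thresholds, no subsequences and no case distinctions. Its device of comparing each gradient in a window with the first one is familiar from cyclic coordinate descent \cite{beck2013}.

\subsection{Matrix-Valued Learning Rates}

The argument in \cite{patel2022} considers $Y_k = \norm{g_{k+1}} \1{\norm{g_k} \leq \delta}$ and correctly shows that, for each $\epsilon > 0$, the event $\lbrace Y_k \geq \delta + \epsilon \text{ infinitely often} \rbrace$ is null. It then identifies $\lbrace Y_k > \delta \text{ infinitely often} \rbrace$ with the union of these events as $\epsilon \downarrow 0$. The two are different: a sequence that exceeds $\delta$ infinitely often, by amounts tending to zero, lies in none of the events of the union. Hence, the argument excludes jumps of the gradient, but not slow climbs.

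Slow climbs do occur. An ill-conditioned learning rate can move the iterates almost along a level set of $F$, and so carry them to a point with a large gradient at almost no cost in the objective. For deterministic gradient descent, Patel and Berahas \cite[\S 3.3]{patelberahas2022} assume bounded condition numbers, run an excursion argument, and ask whether the assumption is needed. For BCN functions, we find that the exact requirement concerns sums of consecutive learning rates. It is a version of the persistent excitation condition that characterizes uniform asymptotic stability of linear time-varying gradient systems in adaptive control \cite{morgan1977}. To our knowledge, neither this characterization for SGD nor the failure of the theorem in \cite{patel2022} has been recorded.

\section{Bottou-Curtis-Nocedal Functions} \label{section-bcn}

We work with exactly the function class of \cite{patel2022}, which is named after \cite{bottou2018}.

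\condition{BCN}{There are constants $C > 0$ and $C_1, C_2 \geq 0$ such that
\begin{enumerate}
\item $\inf F > -\infty$;
\item $\dot F$ is $C$-Lipschitz on $\mathbb{R}^p$;
\item $\mathbb{E}[\dot f(\theta,X)] = \dot F(\theta)$ for every $\theta$; and
\item $\mathbb{E}[\Vert \dot f(\theta,X) - \dot F(\theta) \Vert^2] \leq C_1 + C_2 \Vert \dot F(\theta) \Vert^2$ for every $\theta$.
\end{enumerate}}

\section{Strong Global Convergence} \label{section-convergence}

After specifying the method, we show that $g_n \to 0$ with probability one. First, we show that two series converge. Then, we bound $\norm{g_n}$ by their tails. The only result from probability that we quote is the following \cite[Theorem 12.1]{williams1991}: \emph{if $\lbrace w_k \rbrace$ are martingale differences with $\sum_k \mathbb{E}[\norm{w_k}^2] < \infty$, then $\sum_k w_k$ converges with probability one.} As in \cite{patel2022}, all statements are conditional on $\mathcal{F}_0$, so we treat $\beta_0$ as fixed.

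\subsection{Stochastic Gradient Descent Method} \label{subsection-sgd}

The iterates are
\begin{equation} \label{eqn-sgd}
\beta_{k+1} = \beta_k - M_k \dot f(\beta_k, X_{k+1}), \qquad k \geq 0,
\end{equation}
where $\lbrace M_k \rbrace$ is a given sequence of matrices. The properties assumed in \cite{patel2022} are as follows.
\condition{P1}{Every $M_k$ is symmetric and positive definite (so $\norm{M_k} = \lambda_{\max}(M_k)$).}
\condition{P2}{$\sum_{k} \norm{M_k}^2 < S$ for some finite $S$.}
\condition{P3}{$\sum_{k} \lambda_{\min}(M_k) = \infty$.}
\condition{P4}{$\norm{M_k} \kappa(M_k) \to 0$.}
We never use P4. In its place, we ask that a bounded amount of total step size should always provide a unit of step size in every direction.
\condition{PE}{There is a finite $W$ such that every $n \geq 0$ admits an $m > n$ with
$$\lambda_{\min}\left( \sum_{k=n}^{m-1} M_k \right) \geq 1 \quad \text{and} \quad \sum_{k=n}^{m-1} \norm{M_k} \leq W.$$}

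If $\kappa(M_k) \leq \bar\kappa$ for all $k$, as holds for scalar step sizes, then P1 to P3 imply PE. Indeed, the first $m$ with $\sum_{k=n}^{m-1} \lambda_{\min}(M_k) \geq 1$ works, with $W = \bar\kappa + \sqrt{S}$.

\subsection{Descent and Martingale Convergence} \label{subsection-descent}

Assume BCN, P1 and P2, and add a constant to $f$ so that $\inf F = 1$. Since $\dot F$ is $C$-Lipschitz,
\begin{equation} \label{eqn-taylor}
F(\theta + d) \leq F(\theta) + \dot F(\theta)'d + \frac{C}{2}\norm{d}^2.
\end{equation}
Taking $d = -\dot F(\theta)/C$ gives $\Vert \dot F(\theta) \Vert^2 \leq 2C F(\theta)$. Hence, with $B = C_1 + 2C(1 + C_2)$,
\begin{equation} \label{eqn-moment}
\mathbb{E}\big[ \Vert \dot f(\theta,X) \Vert^2 \big] \leq B F(\theta).
\end{equation}

Write $\beta_{k+1} - \beta_k = -M_k g_k - w_k$, where $w_k = M_k [\dot f(\beta_k,X_{k+1}) - g_k]$. Given $\mathcal{F}_k$, the vector $w_k$ has mean zero, and both $w_k$ and $\beta_{k+1} - \beta_k$ have second moment at most $B \norm{M_k}^2 F(\beta_k)$. Therefore, by \eqref{eqn-taylor}, with $D = B(1 + C/2)$,
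\begin{equation}
\cond{ F(\beta_{k+1}) + g_k' M_k g_k + \norm{w_k}^2 }{\mathcal{F}_k} \leq \left(1 + D \norm{M_k}^2 \right) F(\beta_k).
\end{equation}
Divide by $\prod_{i=0}^{k} (1 + D \norm{M_i}^2)$, which is at most $e^{DS}$, take expectations and sum over $k$. The terms in $F$ telescope, leaving
\begin{equation} \label{eqn-energy}
\E{ \sum_{k=0}^\infty \left( g_k' M_k g_k + \norm{w_k}^2 \right) } \leq e^{DS} F(\beta_0).
\end{equation}
Consequently, with probability one,
\begin{equation} \label{eqn-series}
\sum_{k} g_k' M_k g_k \quad \text{and} \quad \sum_{k} w_k \quad \text{both converge}.
\end{equation}
Since $g_k' M_k g_k \geq \lambda_{\min}(M_k) \norm{g_k}^2$, we have in passing proved \cite[Theorem 1]{patel2022}, which we will not need below.

\begin{theorem} \label{theorem-revisit}
For a BCN function and learning rates satisfying P1 to P3, the iterates \eqref{eqn-sgd} satisfy $\liminf_{k} \Vert \dot F(\beta_k) \Vert = 0$ with probability one.
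\end{theorem}

\subsection{Averaging over a Window} \label{subsection-window}

Now assume PE as well. By \eqref{eqn-series}, with probability one,
\begin{equation}
r_n := \left( W \sum_{k=n}^\infty g_k' M_k g_k \right)^{1/2} + \sup_{l \geq n} \norm{ \sum_{k=n}^{l} w_k } \longrightarrow 0.
\end{equation}
Fix $n$ and take $m$ from PE. By P1, $\norm{M_k g_k}^2 \leq \norm{M_k} g_k' M_k g_k$, so the Cauchy-Schwarz inequality gives
\begin{equation}
\sum_{k=n}^{m-1} \norm{M_k g_k} \leq \left( W \sum_{k=n}^\infty g_k' M_k g_k \right)^{1/2}.
\end{equation}
Summing the increments $-M_k g_k - w_k$ now shows that $\norm{\beta_k - \beta_n} \leq r_n$ for $n \leq k < m$. Therefore, by PE and the Lipschitz continuity of $\dot F$,
\begin{equation} \label{eqn-key}
\norm{g_n} \leq \norm{ \sum_{k=n}^{m-1} M_k g_n } \leq \sum_{k=n}^{m-1} \norm{M_k g_k} + \sum_{k=n}^{m-1} \norm{M_k} \norm{g_n - g_k} \leq (1 + CW)\, r_n.
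\end{equation}
This completes the proof of strong convergence.

\begin{theorem} \label{theorem-convergence}
For a BCN function and learning rates satisfying P1, P2 and PE, the iterates \eqref{eqn-sgd} satisfy
\begin{equation}
\mathbb{P}\left[ \left. \lim_{k \to \infty} \Vert \dot F(\beta_k) \Vert = 0 \,\right\vert \mathcal{F}_0 \right] = 1.
\end{equation}
In particular, this holds under P1 to P3 whenever the learning rates are scalar or have bounded condition numbers.
\end{theorem}

\begin{remark}
The size of the noise entered only through \eqref{eqn-moment}. Thus, the proof also covers a variance bound of the form $C_1 + C_2 F(\theta)$, which is the subject of the last question in \cite{patel2022}. For scalar step sizes, this extension is known \cite{li2022}.
\end{remark}

\begin{remark}
Because \eqref{eqn-key} is an explicit bound, it also gives convergence in mean square. Indeed, Doob's $L^2$ maximal inequality and \eqref{eqn-energy} yield
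$$\E{ \sup_{k \geq n} \norm{g_k}^2 } \leq (1 + CW)^2 \, \E{ \sum_{k=n}^\infty \left( 2W g_k' M_k g_k + 32 \norm{w_k}^2 \right) } \longrightarrow 0.$$
\end{remark}

\section{Necessity of Persistent Excitation} \label{section-necessity}

We now show that Theorem \ref{theorem-convergence} misses no learning rate sequence for which the assertion of \cite{patel2022} is true. Throughout \S\ref{subsection-directions} to \S\ref{subsection-timing}, suppose that P1 to P3 hold and that PE fails. We construct a bounded $F$ with a Lipschitz gradient such that the iterates
\begin{equation} \label{eqn-gd}
\beta_0 = 0, \qquad \beta_{k+1} = \beta_k - M_k \dot F(\beta_k)
\end{equation}
have $\limsup_k \norm{g_k} > 0$. With $f(\theta,X) = F(\theta)$, this is SGD on a BCN function with $C_1 = C_2 = 0$.

We may assume that $\norm{M_k} \leq 1/3$ for all $k$. Indeed, for $\sigma \in (0,1)$, the sequence $\lbrace \sigma M_k \rbrace$ still satisfies P1 to P3 and violates PE; and if $F$ is a counterexample for $\lbrace \sigma M_k \rbrace$, then $\sigma F$ is one for $\lbrace M_k \rbrace$.

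The construction has three parts. First, we find windows in which the learning rates are large in one direction and negligible in another. Next, we build a function with ridges that are steep only in the second direction. Finally, we time the iterates so that they cross each ridge during such a window.

\subsection{Fast and Slow Directions} \label{subsection-directions}

\begin{lemma} \label{lemma-directions}
There are orthonormal $u, v \in \mathbb{R}^p$ for which $a_k = u'M_k u$, $b_k = v'M_k v$ and $c_k = u'M_k v$ have the following property. For every $s \in (0,1)$, there are pairs $n < m$, with $n$ arbitrarily large, such that
\begin{equation} \label{eqn-bad-window}
\sum_{k=n}^{m-1} a_k \geq \frac{5}{s} \quad \text{and} \quad \sum_{k=n}^{m-1} \left( b_k + 2|c_k| \right) \leq s.
\end{equation}
\end{lemma}

\begin{proof}
By P3, each $n$ has a least $m(n) > n$ such that $A_n = \sum_{k=n}^{m(n)-1} M_k$ has $\lambda_{\min}(A_n) \geq 1$. By minimality, $\lambda_{\min}(A_n) \leq 4/3$. Since PE fails and $\norm{M_k} \leq \tr M_k$, the traces $\tr A_n$ are unbounded. Pass to a subsequence along which $\tr A_n \to \infty$ and $A_n / \tr A_n$ converges. The limit is symmetric, singular and of trace one. Let $u$ and $v$ be unit eigenvectors of the limit for a positive eigenvalue and for the eigenvalue zero, respectively.

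Along the subsequence, with sums taken over $n \leq k < m(n)$, we have $\sum a_k \to \infty$ and $\sum b_k = o(\sum a_k)$. Moreover, $c_k^2 \leq a_k b_k$ by P1, so
$$\sum |c_k| \leq \left( \sum a_k \right)^{1/2} \left( \sum b_k \right)^{1/2} = o\left( \sum a_k \right).$$
Cut $[n, m(n))$ into consecutive blocks, closing a block as soon as its sum of $a_k$ reaches $5/s$, and discard any incomplete last block. There are at least $(\sum a_k)/(5/s + 1) - 1$ complete blocks. Hence, the average over these blocks of the block sum of $b_k + 2|c_k|$ tends to zero. For all large $n$ in the subsequence, some block therefore satisfies \eqref{eqn-bad-window}.
\end{proof}

\subsection{The Objective Function}

For integers $j \geq 0$, call $\Gamma_j = [2j\pi, (2j+1)\pi]$ a \emph{gate} and $R_j = [(2j+1)\pi, (2j+2)\pi]$ a \emph{ridge}. For parameters $t_j \in [0,1]$ and $\eta_j \in \mathbb{R}$, to be chosen, define
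\begin{equation}
\begin{aligned}
G(x,y) = {}& -\int_0^x e^{-|z|} \bigg( 1 - \sum_{j \geq 0} t_j \1{z \in \Gamma_j} \sin^2 z \bigg) dz \\
& + \sum_{j \geq 0} \1{x \in R_j} \sin^2 x \, \sin(y - \eta_j).
\end{aligned}
\end{equation}
Its partial derivatives are
\begin{equation} \label{eqn-gradient}
(G_x, G_y) = \begin{cases}
\left( -e^{x},\ 0 \right) & x \leq 0, \\
\left( -e^{-x}(1 - t_j \sin^2 x),\ 0 \right) & x \in \Gamma_j, \\
\left( -e^{-x} + \sin 2x \, \sin(y - \eta_j),\ \sin^2 x \, \cos(y - \eta_j) \right) & x \in R_j.
\end{cases}
\end{equation}
These formulas agree where the strips meet, and their derivatives are bounded on the respective strips by an absolute constant. Thus, whatever the parameters, $G$ has a globally Lipschitz gradient, and $|G| \leq 2$, $|G_x| \leq 2$ and $|G_y| \leq 1$.

Set $F(\theta) = G(u'\theta, v'\theta)$, so that $\dot F = G_x u + G_y v$. Under \eqref{eqn-gd}, the coordinates $x_k = u'\beta_k$ and $y_k = v'\beta_k$ evolve by
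\begin{equation} \label{eqn-xy}
x_{k+1} = x_k - a_k G_x - c_k G_y, \qquad y_{k+1} = y_k - c_k G_x - b_k G_y,
\end{equation}
with the derivatives evaluated at $(x_k,y_k)$. In particular,
\begin{equation} \label{eqn-steps}
|x_{k+1} - x_k| \leq 1 \quad \text{and} \quad |y_{k+1} - y_k| \leq b_k + 2|c_k|.
\end{equation}

\subsection{Timing the Crossings} \label{subsection-timing}

We choose the parameters by induction on $j$. Suppose that $t_i$ and $\eta_i$ have been fixed for $i < j$, and that there is a time $k_j$ with
\begin{equation} \label{eqn-induction}
x_k < 2j\pi \ \text{ for all } k < k_j, \qquad 2j\pi \leq x_{k_j} \leq 2j\pi + 1.
\end{equation}
This holds for $j = 0$ with $k_0 = 0$. By \eqref{eqn-gradient} and \eqref{eqn-induction}, the iterates up to time $k_j$ do not depend on the parameters that remain to be chosen.

\paragraph{Waiting at the gate.} For $t \in [0,1]$, define $z_k = z_k(t)$ for $k \geq k_j$ by
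\begin{equation}
z_{k_j} = x_{k_j}, \qquad z_{k+1} = z_k + a_k e^{-z_k} (1 - t \sin^2 z_k).
\end{equation}
Then $z_k(t)$ is nondecreasing in $k$ and continuous in $t$. For $t = 0$, we have $z_k \to \infty$, because $\sum_k a_k = \infty$ by P3. For $t = 1$, the sequence never passes the midpoint $x^* = (2j + \frac12)\pi$ of the gate: it starts below $x^*$, and an increment from $z_k \leq x^*$ is at most $\cos^2 z_k \leq x^* - z_k$.

Let $s = \frac12 e^{-(2j+2)\pi}$. By Lemma \ref{lemma-directions}, choose $n < m$ satisfying \eqref{eqn-bad-window}, with $n > k_j$ so large that $z_n(0) \geq (2j+1)\pi$. By the intermediate value theorem, we can choose $t_j$ with $z_n(t_j) = (2j+1)\pi$. Then $z_k(t_j) \in \Gamma_j$ for $k_j \leq k \leq n$, so \eqref{eqn-gradient} and \eqref{eqn-xy} give $x_k = z_k(t_j)$ for these $k$. Thus, $x_n = (2j+1)\pi$. The value $y_n$ is now determined as well, and we set $\eta_j = y_n$.

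\paragraph{Crossing the ridge.} By \eqref{eqn-bad-window} and \eqref{eqn-steps}, $|y_k - \eta_j| \leq s$ for $n \leq k \leq m$. Hence, if $n \leq k < m$ and $x_k \in R_j$, then $-G_x(x_k,y_k) \geq e^{-x_k} - s \geq s$, and so
\begin{equation} \label{eqn-progress}
x_{k+1} - x_k \geq s a_k - |c_k| \sin^2 x_k.
\end{equation}
Since $|c_k| \sin^2 x_k \leq x_k - (2j+1)\pi$, such a step cannot leave $R_j$ to the left. Nor can all of $x_n, \ldots, x_m$ lie in $R_j$, because summing \eqref{eqn-progress} would then give $x_m - x_n \geq 5 - s > \pi$. Therefore, there is a first time $k_{j+1} \in (n, m]$ with $x_{k_{j+1}} \geq (2j+2)\pi$. By \eqref{eqn-steps}, this time satisfies \eqref{eqn-induction} for $j+1$, which completes the induction.

Finally, since the steps in $x$ have length at most one, some $k \in (n, k_{j+1})$ has $x_k$ within $1/2$ of the midpoint of $R_j$. At this $k$,
\begin{equation}
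\norm{g_k} \geq G_y(x_k,y_k) = \sin^2 x_k \, \cos(y_k - \eta_j) \geq \cos^3(1/2) > 1/2.
\end{equation}
This happens on every ridge, and we have proved the following result.

\begin{theorem} \label{theorem-necessity}
If $\lbrace M_k \rbrace$ satisfies P1 to P3 but not PE, then there is a bounded, noise-free BCN function for which the iterates started at $\beta_0 = 0$ satisfy $\limsup_k \Vert \dot F(\beta_k) \Vert > 0$.
\end{theorem}

\subsection{Consequences}

\begin{corollary} \label{corollary-counterexample}
Under P1 to P3, strong convergence holds for every BCN function and every initial point if and only if PE holds. Moreover, P1 to P4 do not imply PE. Hence, Theorem 2 and Corollary 1 of \cite{patel2022} are false as stated.
\end{corollary}

\begin{proof}
The equivalence is Theorems \ref{theorem-convergence} and \ref{theorem-necessity}. For the rest, take
\begin{equation} \label{eqn-example}
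M_k = \diag\left( (k+1)^{-2/3},\ (k+1)^{-1} \right).
\end{equation}
Then $\norm{M_k}^2 = (k+1)^{-4/3}$, $\lambda_{\min}(M_k) = (k+1)^{-1}$ and $\norm{M_k}\kappa(M_k) = (k+1)^{-1/3}$, so P1 to P4 hold. However, $\sum_{k=n}^{m-1} (k+1)^{-1} \geq 1$ forces $\sum_{k=n}^{m-1} \norm{M_k} \geq (n+1)^{1/3}$, so PE fails.
\end{proof}

\begin{remark}
The same example contradicts the gradient convergence claim in \cite[Theorem 3]{patelzhang2021}, with H\"older exponent one. It also affects the two stopping criteria of \cite{patel2022}. If they are evaluated only at the deterministic times, found above, when the iterates are in the middle of a ridge, then neither is ever triggered for a small tolerance. Under PE, Theorem \ref{theorem-convergence} restores the fact on which their analysis rests, namely that the gradient tends to zero along any strictly increasing sequence of evaluation times.
\end{remark}

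\begin{remark}
PE does allow $\kappa(M_k) \to \infty$. For example, exchange the two diagonal entries in \eqref{eqn-example} for odd $k$. By the alternating series bound, the diagonal entries of any sum of consecutive $M_k$ then differ by at most $2$. When the smaller entry first reaches $1$, the trace is at most $6$, so PE holds with $W = 6$.
\end{remark}

\section{Conclusion} \label{section-conclusion}

We set out to simplify the proof of strong convergence of SGD on BCN functions. The statement in \cite{patel2022} turned out to need a correction, and we determined exactly which of its learning rate sequences must be excluded. For all of the others, strong convergence follows from the descent estimate \eqref{eqn-energy} and the window inequality \eqref{eqn-key}. We leave two questions open.
\begin{enumerate}
\item Our counterexamples are tailored to the learning rates, and their iterates are unbounded. For which natural subclasses of BCN functions do P1 to P3 suffice?
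\item Which preconditioners that are computed from past stochastic gradients satisfy PE with probability one?
\end{enumerate}

\end{document}
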